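# A Sharp Lookahead Threshold And Doubly Exponential Convergence For Policy Iteration In Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naive policy iteration for discounted zero-sum Markov games is cheap, but it can cycle. Winnicki and Srikant showed that enough lookahead makes it converge exponentially fast, and Badger, Huang and Petrik obtained exponential convergence from a residual test instead. We show that, with discount factor $\alpha$, lookahead $H$ and rollout length $m$, the lookahead algorithm converges in all games if and only if $\alpha^H(2-\alpha^{m-1}-\alpha^m)<1-\alpha$. Under this condition its asymptotic rate is at most $\alpha^{m+H-1}$. With exact policy evaluation, convergence is doubly exponential: relative error $\epsilon$ is reached after $N(\log\log(1/\epsilon)+B)$ iterations. Here $N$ depends only on the numbers of states and actions, and $B$ does not depend on the rewards, the transition probabilities or the starting point. No nondegeneracy is assumed. With a residual test, a bound of the same form holds for every discount factor without lookahead. For games with two actions per player, the leading term is tight up to a constant factor.

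## 1. Introduction

Zero-sum Markov games are the basic model of sequential decision making against an adversary, and solving a known game is the planning step of model-based reinforcement learning in this setting. We consider discounted games with simultaneous moves.

Value iteration (Shapley 1953) always converges, but it is slow when the discount factor is close to one. The algorithm of Hoffman and Karp (1966) also converges, at the price of one MDP per iteration. Naive policy iteration (Pollatschek and Avi-Itzhak 1969) evaluates the two players' greedy policies against each other. This takes only a linear system, but the iterates can cycle (Van der Wal 1978).

Two recent repairs keep the cheap evaluation step. Winnicki and Srikant (2023) use $H$-step lookahead and prove exponential convergence for sufficiently large $H$. Badger et al. (2025) monitor the Bellman residual and prove that their algorithm, Residual Conditioned Policy Iteration (RCPI), converges at least at the rate of value iteration. Both guarantees require order $\log(1/\epsilon)$ iterations, and neither shows any gain from the evaluation step. In experiments, however, Badger et al. observe superlinear convergence.

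We determine exactly how much lookahead is needed, and we prove that the evaluation step accelerates convergence uniformly over all games of a given size.

### 1.1 Main Contributions

**The Exact Threshold.** We replace the contraction factor of Winnicki and Srikant by a smaller factor $\rho$ and show that it is the best possible. The algorithm converges in every game if and only if $\rho<1$ (Theorems 1 and 2).

**Doubly Exponential Convergence Without Condition Numbers.** For $\rho<1$ and exact evaluation, we reduce the dependence of the iteration count on the accuracy from $\log(1/\epsilon)$ to $\log\log(1/\epsilon)$. The bound is global, explicit and independent of the numerical data of the game. With $m$-step rollouts we obtain the optimal asymptotic rate $\alpha^{m+H-1}$ (Theorem 1).

**Removing The Lookahead Condition.** With a residual test, the doubly exponential bound holds for all $\alpha$ and all $H\ge1$. In particular, it holds for RCPI (Theorem 3).

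**Lower Bounds.** The product of the number of states and $\log\log(1/\epsilon)$ is unavoidable. So is a superpolynomial dependence on the number of actions when both players have many (Theorem 4).

## 2. Related Works

**Policy iteration for games.** The closest works are Winnicki and Srikant (2023) and Badger et al. (2025). The algorithmic ideas used here, lookahead and the residual test, are theirs, and our contribution is the analysis. Badger et al. also show that the line search of Filar and Tolwinski (1991) can fail. Bertsekas (2021) gives another convergent variant, which uses additional storage.

**Lookahead in MDPs.** Multi-step greedy policy iteration for one player is analyzed by Efroni et al. (2018, 2019). For $m=\infty$ our factor is $2\alpha^H/(1-\alpha)$, and Theorem 1(a) is then the game version of the classical loss bound for greedy policies (Singh and Yee 1994).

**Newton's method.** The interpretation of policy iteration as Newton's method appears in Pollatschek and Avi-Itzhak (1969) and Puterman and Brumelle (1979). Semismooth Newton theory (Qi and Sun 1993) gives local quadratic convergence for MDPs (Gargiani et al. 2022). Results of this type hold in a neighborhood of the solution whose size depends on the instance.

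**Bounds independent of the data.** For a fixed discount factor, policy iteration is strongly polynomial in MDPs (Ye 2011, Scherrer 2013), turn-based games (Hansen et al. 2013, Akian and Gaubert 2013) and certain robust MDPs (Asadi et al. 2026a, Zhong and Ye 2026). We borrow from this literature the idea that a geometrically decreasing error passes each of finitely many scales only once. With simultaneous moves, optimal policies are mixed and finite termination fails. We know of no earlier data-independent $\log\log(1/\epsilon)$ bound in that setting.

**Bit complexity.** Asadi et al. (2026b) approximate the values of simultaneous-move games in polynomial time. They build on a 2026 preprint of OpenAI which, as they report, already covers discounted games. Those algorithms are not policy iteration. We count iterations in exact arithmetic and claim no improvement in bit complexity.

## 3. Model

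A game has a finite state space $\mathcal S$ and a discount factor $\alpha\in(0,1)$. At state $s$, the maximizer picks one of $p_s$ actions $u$ while the minimizer picks one of $q_s$ actions $v$. The minimizer pays $g(s,u,v)\in\mathbb R$, and the next state is drawn from $P(\cdot\mid s,u,v)$. The game is *turn-based* if $\min(p_s,q_s)=1$ for all $s$.

A policy pair $\pi=(\mu,\nu)$ assigns a mixed action to each player at each state. It determines an expected reward vector $g_\pi$, a stochastic matrix $P_\pi$ and a value $J^\pi=(I-\alpha P_\pi)^{-1}g_\pi$. The value of the game is $J^*$.

We measure the size of a game by
$$
r=\max_s\min(p_s,q_s),\qquad N=\sum_{s}\sum_{t\ge1}t\binom{p_s}{t}\binom{q_s}{t}=\sum_s p_s\binom{p_s+q_s-1}{p_s}.
$$
For turn-based games, $N$ is the total number of actions. For $2\times2$ games, $N=6|\mathcal S|$. In general $N\le\sum_s(p_s+q_s)^r$.

## 4. Preliminaries

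Throughout, $\|\cdot\|$ is the maximum norm and logarithms are to base 2. For $V\in\mathbb R^{\mathcal S}$ define
$$
A_{V,s}(u,v)=g(s,u,v)+\alpha\sum_{s'}P(s'\mid s,u,v)V(s'),
$$
$$
TV(s)=\operatorname{val}A_{V,s},\qquad T_\pi V=g_\pi+\alpha P_\pi V,
$$
where $\operatorname{val}$ is the value of a matrix game in which the row player maximizes. Both operators are $\alpha$-contractions, with fixed points $J^*$ and $J^\pi$ (Shapley 1953). We set $T_\pi^\infty V=J^\pi$ and $\alpha^\infty=0$.

The pair $\pi$ is *greedy* for $V$ if $(\mu(s),\nu(s))$ is a saddle point of $A_{V,s}$ for every $s$. In that case $T_\pi V=TV$. The residual $\psi(V)=\|TV-V\|$ satisfies
$$
(1-\alpha)\|V-J^*\|\le\psi(V)\le(1+\alpha)\|V-J^*\|,\qquad \psi(TV)\le\alpha\psi(V). \tag{1}
$$

### 4.1 Motivation

For Algorithm 1 below, Theorem 1 of Winnicki and Srikant (2023) gives $\|V_k-J^*\|\le\rho_{\rm WS}^k\|V_0-J^*\|$, where
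$$
\rho_{\rm WS}=\alpha^{H-1}+\frac{(1+\alpha^m)(1+\alpha)\alpha^{H-1}}{1-\alpha}.
$$
Omitting the rollout would give the smaller factor $\alpha^H$. We therefore ask how much harm the rollout can really do, and in how many iterations it can do so.

## 5. Sharp Convergence Of Generalized Policy Iteration

**Algorithm 1** (Winnicki and Srikant 2023). *Input:* $V_0$, $H\ge1$ and $m\in\{1,2,\dots,\infty\}$. For $k=0,1,\dots$:

1. Compute $W_k=T^{H-1}V_k$.
2. Choose any pair $\pi_{k+1}$ that is greedy for $W_k$.
3. Set $V_{k+1}=T_{\pi_{k+1}}^mW_k$.

A *run* is any sequence generated in this way, so ties may be broken arbitrarily. Naive policy iteration is the case $H=1$, $m=\infty$.

### 5.1 Main Result

Define
$$
\rho=\frac{\alpha^H(2-\alpha^{m-1}-\alpha^m)}{1-\alpha},\qquad B(K,\beta)=5+\frac{\log\big(8K^2/(1-\beta)^4\big)}{\log(1/\beta)}.
$$

**Assumption 1.** $\rho<1$.

**Theorem 1.** *Consider any game, any $V_0$ and any run of Algorithm 1.*

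*(a) For all $k$, $\|V_k-J^*\|\le\rho^k\|V_0-J^*\|$.*

*(b) Under Assumption 1, for every $\epsilon\in(0,1/2]$ we have $\|V_k-J^*\|\le\epsilon\|V_0-J^*\|$ as soon as*
$$
k\ \ge\ \frac{\log(1/\epsilon)}{(m+H-1)\log(1/\alpha)}+N\Big(\log\log\frac1\epsilon+B\Big),\qquad B=B(4r,\rho).
$$
*For $m=\infty$ the first term is zero, so*
$$
\|V_k-J^*\|\le 2^{-2^{\,k/N-B}}\,\|V_0-J^*\|\qquad\text{for all }k\ge NB.
$$

*(c) Under Assumption 1, if $m=\infty$ and the game is turn-based, then $V_k=J^*$ for all $k\ge N-|\mathcal S|+1$.* ⋄

Neither Assumption 1 nor the factor $\rho$ can be improved.

**Theorem 2.** *Fix $\alpha$, $m$ and $H$.*

*(a) If $\rho\ge1$, there are a game, a vector $V_0$ and a run that does not converge to $J^*$. If $\rho>1$, no run from this $V_0$ converges to $J^*$. For $H=1$ the game has two states and two actions per player. For $H\ge2$ it is deterministic and turn-based, with $2(H-1)$ states.*

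*(b) For every $n$ there are a two-state game and a run with $\|V_k-J^*\|=\rho^k\|V_0-J^*\|>0$ for all $k\le n$.* ⋄

The proofs are in Appendices A and B.

**Remark 1 (Implications Of Theorems 1 And 2).**

- We always have $\rho\le\alpha(1-\alpha^m)\rho_{\rm WS}$. For $\alpha=0.99$ and $m=2$, the exact requirement is $H\ge109$, whereas $\rho_{\rm WS}<1$ requires $H\ge596$. For $m=\infty$ the two conditions differ by one step, and the gain lies in the rate.
- Naive policy iteration converges in all games exactly when $\alpha<1/3$. With two-step rollouts and $H=1$, the condition is $\alpha<\sqrt2-1$.
- If $m=\infty$ and $4\alpha^H\le1-\alpha$, then $N(\log\log(1/\epsilon)+16+2\log r)$ iterations suffice.
- For finite $m$, part (b) gives $\limsup_k\|V_k-J^*\|^{1/k}\le\alpha^{m+H-1}$. A rollout step, which solves no matrix game, thus eventually gains the same factor $\alpha$ as an application of $T$. A game with one state and one action pair attains this rate.

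**Proof Idea.** Apart from a term of relative size $\alpha^{m+H-1}$, the error after an iteration is controlled by $T_\pi J^*-J^*$. At each state this quantity has the form $x^\top Ay$. Here $A$ is a fixed matrix game of value zero, and $(x,y)$ is a saddle point of a perturbation of $A$ whose size $z$ is proportional to the current error.

Both $x$ and $y$ are approximate null vectors of one square submatrix of $A$. This forces $|x^\top Ay|$ to be much smaller than $z$, unless $z$ is comparable to a singular value of that submatrix. There are at most $N$ such singular values over all states. Part (a) carries the error past each of them in a bounded number of iterations, and between them convergence is fast. Only the number of singular values enters the count, so no condition number appears.

## 6. Removing The Lookahead Condition

By Theorem 2, dropping Assumption 1 requires a change to the algorithm. A residual test in the style of Badger et al. (2025) is enough.

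**Algorithm 2.** Perform steps 1 and 2 of Algorithm 1. Let $V_{k+1}$ be whichever of $J^{\pi_{k+1}}$ and $TW_k$ has the smaller residual.

By (1), the iterates satisfy
$$
\psi(V_{k+1})\le\min\{\alpha^H\psi(V_k),\ \psi(J^{\pi_{k+1}})\},\qquad \pi_{k+1}\text{ greedy for }T^{H-1}V_k. \tag{2}
$$

**Theorem 3.** *Let $\alpha\in(0,1)$ and $H\ge1$ be arbitrary, and let $(V_k)$ satisfy (2). For every $\epsilon\in(0,1/2]$ we have $\psi(V_k)\le\epsilon\,\psi(V_0)$ as soon as*
$$
k\ge N\Big(\log\log\frac1\epsilon+B\Big(\frac{8r}{(1-\alpha)^2},\ \alpha^H\Big)\Big).
$$
*If the game is turn-based, then $V_k=J^*$ as soon as*
$$
k\ge1+(N-|\mathcal S|)\Big(2+\frac{2\log(2/(1-\alpha))}{H\log(1/\alpha)}\Big).
$$
*RCPI with exact Bellman updates satisfies (2) with $H=1$, for every value of its recovery parameter.* ⋄

The proof is in Appendix C.

**Remark 2 (Implications Of Theorem 3).** For $H=1$ the iteration count is
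$$
N\log\log\frac1\epsilon+O\Big(\frac{N}{1-\alpha}\log\frac{2r}{1-\alpha}\Big).
$$
The discount factor no longer multiplies the term in $\epsilon$. The guarantee $\psi(V_k)\le\alpha^k\psi(V_0)$ of Badger et al. continues to hold, and it is the better of the two at low accuracy.

For turn-based games, Algorithm 2 finds $J^*$ after $O(\frac N{1-\alpha}\log\frac2{1-\alpha})$ linear systems. Akian and Gaubert (2013) obtain a bound of this form for the number of MDPs solved by the Hoffman–Karp algorithm.

## 7. Lower Bounds

We now examine the term $N\log\log(1/\epsilon)$.

**Theorem 4.** *Fix $\alpha$ and $H$, let $m=\infty$, and put $\gamma=(\alpha/4)^{2H}$. In each case below there are a game and a vector $V_0$ such that every run of Algorithm 1 or 2 has $\|V_k-J^*\|>\epsilon\|V_0-J^*\|$ for all $k\le k_0$.*

*(a) For all integers $n,L\ge1$, the game has $n$ states of size $2\times2$ and one absorbing state, $\epsilon=\gamma^{n2^L}$, and*
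$$
k_0=nL=n\Big(\log\log\frac1\epsilon-\log\Big(n\log\frac1\gamma\Big)\Big).
$$

*(b) For all sufficiently large integers $\ell$, the game has two states and $O(\ell^2)$ actions per player, $\log\log(1/\epsilon)=O(\ell)$, and $k_0=2^\ell$.* ⋄

The proof is in Appendix D.

**Remark 3 (Interpretation Of Theorem 4).** In (a), $N=6n+1$, so the upper and lower bounds agree up to an absolute constant as $L\to\infty$. By (b), $N$ cannot be replaced by a polynomial in the numbers of states and actions. Appendix D also shows that value iteration and the Hoffman–Karp algorithm can need $\Omega(\log(1/\epsilon))$ iterations on a fixed two-state game. Neither admits a doubly exponential bound.

## 8. Conclusions

The single number $\rho$ decides whether policy iteration with lookahead is reliable in zero-sum Markov games. If $\rho\ge1$, the algorithm can fail on very simple games. If $\rho<1$, it converges, and with exact evaluation it does so doubly exponentially, uniformly in the data. A residual test extends this speed to all parameters.

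The exact dependence on the number $a$ of actions per player remains open. It lies between $2^{\Omega(\sqrt a)}$ and $2^{O(a)}$. We have also not treated function approximation or sampling error.

## Appendix A: Proof Of Theorem 1

Put
$$
\lambda=\alpha^{m+H-1},\qquad h_m=\frac{1-\alpha^m}{1-\alpha},\qquad\text{so that}\qquad\rho=2\alpha^Hh_m-\lambda .
$$
Since $h_m\ge1$, we have $\lambda\le\alpha^H\le\rho$, and therefore $2\alpha^Hh_m\le2\rho$. We begin with a single iteration.

**Lemma 1.** *Let $W=T^{H-1}V$, let $\pi$ be greedy for $W$, and put $V^+=T_\pi^mW$ and $d_\pi=T_\pi J^*-J^*$. Then*
$$
\|V^+-J^*\|\le\lambda\|V-J^*\|+h_m\|d_\pi\|, \tag{3}
$$
$$
\|V^+-J^*\|\le\rho\|V-J^*\|. \tag{4}
$$

*Proof.* For every $X$ we have $T_\pi X-J^*=d_\pi+\alpha P_\pi(X-J^*)$. Iterating,
$$
V^+-J^*=(\alpha P_\pi)^m(W-J^*)+\sum_{i=0}^{m-1}(\alpha P_\pi)^id_\pi .
$$
This gives (3), because $\|W-J^*\|\le\alpha^{H-1}\|V-J^*\|$.

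Since $T_\pi W=TW$, we also have $d_\pi=(TW-J^*)-\alpha P_\pi(W-J^*)$. Substituting this cancels the term of order $m$ and leaves
$$
V^+-J^*=\sum_{i=0}^{m-1}(\alpha P_\pi)^i(TW-J^*)-\sum_{i=1}^{m-1}(\alpha P_\pi)^i(W-J^*).
$$
The norm of the right side is at most $\big(\alpha^H\frac{1-\alpha^m}{1-\alpha}+\alpha^{H-1}\frac{\alpha-\alpha^m}{1-\alpha}\big)\|V-J^*\|$, which is (4). Both identities remain valid for $m=\infty$. ∎

For a finite nonempty set $\Sigma\subset(0,\infty)$ define
$$
\theta(z)=\max_{\sigma\in\Sigma}\min\Big\{\frac\sigma z,\frac z\sigma\Big\}\quad(z>0),\qquad\theta(0)=0 .
$$
The next lemma is the key estimate. It uses the following theorem of Shapley and Snow (1950).

> Let $x$ and $y$ be extreme points of the sets of optimal strategies in a matrix game $M$ of value $w$. Then there are sets $I$ of rows and $J$ of columns with $|I|=|J|$ such that $x$ vanishes outside $I$, $y$ vanishes outside $J$, $(My)_i=w$ for $i\in I$, and $(M^\top x)_j=w$ for $j\in J$.

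This is often stated for $w\ne0$. The general case follows by adding a constant to all entries.

**Lemma 2.** *Let $A$ be a $p\times q$ matrix with $\operatorname{val}A=0$, and let $\Sigma$ contain all nonzero singular values of all square submatrices of $A$. Suppose that $|E_{ij}|\le z/2$ for all $i,j$ and that $(x,y)$ is a saddle point of $A+E$. Then*
$$
|x^\top Ay|\le(1+\min(p,q))\,\theta(z)\,z .
$$

*Proof.* The case $z=0$ is immediate, so let $z>0$. The saddle points of $A+E$ form a product of two polytopes, and $|x^\top Ay|$ is convex in each argument. We may therefore assume that $x$ and $y$ are extreme points.

Take $I,J$ from the Shapley–Snow theorem for $A+E$. Put $t=|I|\le\min(p,q)$ and $G=A_{IJ}$. The value $w$ of $A+E$ satisfies $|w|\le z/2$. For $i\in I$ we get $|(Gy_J)_i|=|w-(Ey)_i|\le z$, and the same argument applies to columns. Hence
$$
\|Gy_J\|_2^2\le tz^2,\qquad\|G^\top x_I\|_2^2\le tz^2 .
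$$
Let $\sigma_1,\dots,\sigma_t$ be the singular values of $G$. Let $\xi$ and $\eta$ be the coordinates of $x_I$ and $y_J$ in the corresponding orthonormal bases of left and right singular vectors. Then $x^\top Ay=\sum_i\sigma_i\xi_i\eta_i$, and
$$
\sum_i\xi_i^2\le1,\quad\sum_i\eta_i^2\le1,\quad\sum_i\sigma_i^2\xi_i^2\le tz^2,\quad\sum_i\sigma_i^2\eta_i^2\le tz^2 .
$$
If $\sigma_i\le z$, then $\sigma_i\le\theta(z)z$. If $\sigma_i>z$, then $1/\sigma_i\le\theta(z)/z$. By the Cauchy–Schwarz inequality,
$$
|x^\top Ay|\le\theta(z)z\sum_{\sigma_i\le z}|\xi_i\eta_i|+\frac{\theta(z)}z\sum_{\sigma_i>z}|\sigma_i\xi_i|\,|\sigma_i\eta_i|\le(1+t)\,\theta(z)z. \qquad∎
$$

The last lemma turns this estimate into an iteration count.

**Lemma 3.** *Let $|\Sigma|\le N$, $K\ge1$, $0<\beta<1$ and $0\le\lambda\le\beta$. Let $z_k\ge0$ satisfy*
$$
z_{k+1}\le\min\{\beta,\ \lambda+K\theta(z_k)\}\,z_k .
$$
*Then for $\epsilon\in(0,1/2]$ we have $z_n\le\epsilon z_0$ whenever*
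$$
n\ge\frac{\log(1/\epsilon)}{\log(1/\lambda)}+N\Big(\log\log\frac1\epsilon+B(K,\beta)\Big),
$$
*where the first term is zero if $\lambda=0$.*

*Proof.* Suppose $z_n>\epsilon z_0$. Then $z_0,\dots,z_n$ are positive and decreasing, and $z_{k+1}/z_k>\epsilon$ for each $k<n$. Write $\theta_k=\theta(z_k)$, and attach each $k<n$ to one $\sigma\in\Sigma$ that attains the maximum defining $\theta_k$. Call $k$ *regular* if $K\theta_k\le(1-\beta)^2\lambda$, and *critical* otherwise.

*Regular indices.* There are none if $\lambda=0$, so let $\lambda>0$. Consider the regular indices attached to a given $\sigma$ with $z_k\ge\sigma$. The numbers $K\theta_k/\lambda$ are at most $(1-\beta)^2$, and each is at most $\beta$ times the next. Their sum is therefore at most $1-\beta$. The same holds, in reverse order, for the indices with $z_k<\sigma$.

If there are $R$ regular indices in total, then
$$
\epsilon<\frac{z_n}{z_0}\le\prod_{k\text{ regular}}\lambda\Big(1+\frac{K\theta_k}\lambda\Big)\le\lambda^Re^{2N(1-\beta)}\le\lambda^{R-2N},
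$$
because $e^{1-\beta}\le1/\beta\le1/\lambda$. Thus $R<\log(1/\epsilon)/\log(1/\lambda)+2N$.

*Critical indices.* Put $C=2K/(1-\beta)^2$. A critical index satisfies
$$
\epsilon<z_{k+1}/z_k\le\lambda+K\theta_k\le C\theta_k.
$$
Split the critical indices attached to a given $\sigma$ into three groups.

- If $z_k>C\sigma$, then $\theta_k=\sigma/z_k$ and so $z_{k+1}\le C\sigma$. This group has at most one member.
- At most $1+\log(2C^2)/\log(1/\beta)$ indices satisfy $\sigma/(2C)\le z_k\le C\sigma$.
- If $z_k<\sigma/(2C)$, then $\zeta_k:=Cz_k/\sigma=C\theta_k$ lies in $(\epsilon,1/2)$, and $Cz_{k+1}/\sigma\le\zeta_k^2$. The $j$-th member of this group therefore has $\epsilon<\zeta_k<2^{-2^{j-1}}$. So the group has fewer than $1+\log\log(1/\epsilon)$ members.

Adding the counts and using $2C^2=8K^2/(1-\beta)^4$ shows that $n$ is strictly below the stated bound. ∎

*Proof of Theorem 1.* Part (a) follows from (4).

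For (b), let $A_s^*$ be $A_{J^*,s}$ with $J^*(s)$ subtracted from every entry. Then $\operatorname{val}A_s^*=0$ and $d_\pi(s)=\mu(s)^\top A_s^*\nu(s)$. Let $\Sigma_0$ be the set of nonzero singular values of all square submatrices of the matrices $A_s^*$. By the definition of $N$, $|\Sigma_0|\le N$. Take $\Sigma=\Sigma_0$, or $\Sigma=\{1\}$ if $\Sigma_0$ is empty.

Let $\pi$ be greedy for $W=T^{H-1}V$, and let $z\ge2\alpha^H\|V-J^*\|$. The entries of $E=A_{W,s}-A_{J^*,s}$ are at most $\alpha\|W-J^*\|\le z/2$ in absolute value, and $(\mu(s),\nu(s))$ is a saddle point of $A_s^*+E$. Lemma 2 gives
$$
\|d_\pi\|\le2r\,\theta(z)\,z. \tag{5}
$$
Put $z_k=2\alpha^H\|V_k-J^*\|$. From (3), (4), (5) and $2\alpha^Hh_m\le2\rho<2$, we obtain
$$
z_{k+1}\le\min\{\rho,\ \lambda+4r\,\theta(z_k)\}\,z_k .
$$
Lemma 3 with $K=4r$ and $\beta=\rho$ proves the first claim. For the second, take $\epsilon=2^{-2^{k/N-B}}$.

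For (c), each $A_s^*$ is a single row or column with at least one zero entry. So $\Sigma_0$ consists of the absolute values of the nonzero entries, and $|\Sigma_0|\le N-|\mathcal S|$. Let $z$ and $E$ be as above. Any entry of $A_s^*+E$ played with positive probability equals $\operatorname{val}(A_s^*+E)\in[-z/2,z/2]$. The corresponding entry of $A_s^*$ thus has absolute value at most $z$, and
$$
\|d_\pi\|\le\sigma_-(z):=\max\{\sigma\in\Sigma_0\cup\{0\}:\sigma\le z\}. \tag{6}
$$
For $m=\infty$, (3) and (6) give $z_{k+1}\le\rho\,\sigma_-(z_k)$. Hence $\sigma_-(z_k)$ decreases strictly until it is zero, which happens at some $k\le|\Sigma_0|$. Then $z_{k+1}=0$. ∎

## Appendix B: Proof Of Theorem 2

**Part (a).** Put $c=(1+\lambda)/h_m$. The condition $\rho\ge1$ is equivalent to $c\le2\alpha^H$, and $\rho>1$ is equivalent to $c<2\alpha^H$.

*The case $H=1$.* Take two states, and write $\bar s$ for the state other than $s$. Define the rewards and the deterministic transitions by
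$$
A_{V,s}=\begin{pmatrix}-c+\alpha V(s)&-c+\alpha V(s)\\ \alpha V(\bar s)&c+\alpha V(s)\end{pmatrix}.
$$
Then $T0=0$, so $J^*=0$. Let $V=\pm(1,-1)$. At the states with $V(s)=1$ and $V(s)=-1$, the matrices are respectively
$$
\begin{pmatrix}\alpha-c&\alpha-c\\-\alpha&\alpha+c\end{pmatrix},\qquad\begin{pmatrix}-\alpha-c&-\alpha-c\\ \alpha&c-\alpha\end{pmatrix}.
$$
Since $c\le2\alpha$, entry $(1,1)$ is a saddle point of the first and entry $(2,2)$ is a saddle point of the second. If $c<2\alpha$, every saddle point uses only row 1 in the first matrix and only entry $(2,2)$ in the second.

Under these choices each state loops to itself with reward $-cV(s)$. Hence $V^+=(\lambda-ch_m)V=-V$, and the run has period two.

*The case $H\ge2$.* The minimizer controls a state $s_+$ and the maximizer controls a state $s_-$. At $s_\pm$ there are three actions:

- *stay* at $s_\pm$, with reward $\pm c$;
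- *cross* to $s_\mp$, with reward $0$;
- take a *detour*, which reaches $s_\mp$ after exactly $H-1$ moves with zero rewards, passing through $H-2$ additional states that have one action each.

Again $T0=0$, so $J^*=0$. Suppose that
$$
\|V\|\le1,\qquad V(s_\pm)=\pm1. \tag{7}
$$
Then $\|T^jV\|\le\alpha^j$ for all $j$. Crossing attains this bound for $j=1$ in the direction favored by the controlling player, and the detour does so for $j=H-1$. Hence, with $W=T^{H-1}V$,
$$
TV(s_\pm)=\mp\alpha,\qquad W(s_\pm)=\mp\alpha^{H-1}.
$$
In $A_{W,s_+}$, crossing is worth $\alpha W(s_-)=\alpha^H$, the detour is worth $\alpha^{H-1}TV(s_-)=\alpha^H$, and staying is worth $c-\alpha^H\le\alpha^H$. So staying is greedy, and it is the only greedy action if $\rho>1$. The state $s_-$ is symmetric.

Let $\pi$ stay at both states. Then
$$
T_\pi^jW(s_\pm)=\pm\Big(c\,\frac{1-\alpha^j}{1-\alpha}-\alpha^{j+H-1}\Big).
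$$
As $j$ goes from $0$ to $m$, the bracket increases from $-\alpha^{H-1}$ to $ch_m-\lambda=1$. All other states have zero reward, so induction on $j$ gives $\|T_\pi^jW\|\le1$ for $j\le m$. Thus $V^+$ satisfies (7) again, and the run stays at distance one from $J^*$.

**Part (b).** Take two states and give each player the actions $0,1,\dots,n$. Put $X_k=((-1)^H\rho)^k(1,-1)$. If both players choose the same $i\ge1$ at $s$, the game stays at $s$ with reward $-2\alpha(-\alpha)^{H-1}X_{i-1}(s)$. Otherwise it moves to $\bar s$ with reward $0$.

Row 0 and column 0 of $A_{V,s}$ are constant, so $TV(s)=\alpha V(\bar s)$ and $J^*=0$. Start from $V_0=X_0$, and suppose $V_{i-1}=X_{i-1}$. Then $W=(-\alpha)^{H-1}X_{i-1}$, and entry $(i,i)$ of $A_{W,s}$ equals $-\alpha W(s)=\alpha W(\bar s)$. Row $i$ and column $i$ are therefore constant, so $(i,i)$ is a saddle point. Choosing it at both states gives $V_i=(\alpha^m-2\alpha h_m)W=X_i$. ∎

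**Remark 4 (Normalization).** Rewards in $[0,1]$ suffice for all our examples. For $a>0$, replacing $g$ by $ag+b$ and $V_0$ by $aV_0+b/(1-\alpha)$ multiplies every error by $a$.

The failures in (a) also occur from $V_0=0$ with rewards in $[0,1]$. First replace $g(s,u,v)$ by $A_{V_0,s}(u,v)-V_0(s)$, which translates the run and $J^*$ by $-V_0$. Then rescale the rewards and add a constant, keeping the initial vector at zero. The constant leaves the greedy pairs unchanged and alters each $V_k-J^*$ only by a constant vector. Two coordinates of $V_k-J^*$ therefore remain a fixed positive distance apart.

## Appendix C: Proof Of Theorem 3

Put $z_k=2\alpha^H\psi(V_k)/(1-\alpha)$. By (1), $z_k\ge2\alpha^H\|V_k-J^*\|$. Hence (5) applies with $z=z_k$, and so does (6) in the turn-based case. Neither inequality used Assumption 1.

By (2), $z_{k+1}\le\alpha^Hz_k$. Combining (2), (1) and (3) with $m=\infty$ also gives
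$$
z_{k+1}\le\frac{2\alpha^H(1+\alpha)}{1-\alpha}\|J^{\pi_{k+1}}-J^*\|\le\frac4{(1-\alpha)^2}\|d_{\pi_{k+1}}\|. \tag{8}
$$
By (5) and (8), Lemma 3 applies with $\lambda=0$, $\beta=\alpha^H$ and $K=8r/(1-\alpha)^2$. This proves the first claim.

In the turn-based case, (6) and (8) give $z_{k+1}\le4\sigma_-(z_k)/(1-\alpha)^2$. Fix $\sigma\in\Sigma_0$. The indices with $\sigma_-(z_k)=\sigma$ are consecutive, and all but the first satisfy $\sigma\le z_k\le4\sigma/(1-\alpha)^2$. Their number is therefore at most
$$
2+\frac{\log(4/(1-\alpha)^2)}{H\log(1/\alpha)}.
$$
Once $\sigma_-(z_k)=0$, we have $z_{k+1}=0$. Summing over $\Sigma_0$ proves the second claim.

Finally, consider RCPI (Badger et al. 2025, Algorithm 2) with backup tolerance zero and recovery parameter $M\ge0$. It computes $U=J^{\pi_{k+1}}$ for a pair greedy for $V_k$, and then takes one of two branches.

- If $\alpha^{M-1}\psi(U)>\psi(V_k)$, it sets $V_{k+1}=TV_k$. Then $\psi(V_{k+1})\le\alpha\psi(V_k)<\alpha^M\psi(U)\le\psi(U)$.
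- Otherwise it sets $V_{k+1}=T^jU$ for the least $j\ge0$ with $\psi(T^jU)\le\alpha\psi(V_k)$. By (1), $\psi(T^jU)\le\psi(U)$ as well.

In both cases (2) holds with $H=1$. ∎

## Appendix D: Proof Of Theorem 4

In both constructions, state $0$ is absorbing with reward zero, and all vectors vanish there. In both algorithms, $V_{k+1}$ is either $J^\pi$ or $T_\pi W_k$, where $\pi=\pi_{k+1}$. Consequently,
$$
V_{k+1}\ge g_\pi\quad\text{whenever }g_\pi\ge0\text{ and }W_k\ge0. \tag{9}
$$

**Part (a).** Put $\tau=\gamma^{2^L}$ and $\tau_i=\tau^{i-1}$. At state $i\in\{1,\dots,n\}$, the action pair $(1,1)$ has reward $0$ and leads to $i$ or $i-1$ with equal probability. The other pairs lead to state $0$, with reward $\tau_i$ for $(2,2)$ and reward $0$ otherwise. Thus
$$
A_{V,i}=\begin{pmatrix}b&0\\0&\tau_i\end{pmatrix},\qquad b=\frac\alpha2\big(V(i)+V(i-1)\big),
$$
and $J^*=0$. For $b>0$, each player's unique optimal strategy is $(\tau_i,b)/(b+\tau_i)$. For $\pi$ greedy for $V$, it follows that
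$$
TV(i)=\frac{b\tau_i}{b+\tau_i}\ge\frac{\min(b,\tau_i)}2,\qquad g_\pi(i)=\frac{\tau_ib^2}{(b+\tau_i)^2}\ge\frac{\tau_i}4\min\Big(1,\frac b{\tau_i}\Big)^2. \tag{10}
$$

Start from $V_0(i)=\tau_i$, so that $\|V_0\|=1$ and all iterates are positive on $\{1,\dots,n\}$. Put $x_k(i)=\min(1,V_k(i)/\tau_i)$ and $x_k(0)=0$. Repeated use of the first inequality in (10) gives $W_k(i)\ge(\alpha/4)^{H-1}\tau_ix_k(i)$. In $A_{W_k,i}$ we therefore have
$$
b/\tau_i\ge2(\alpha/4)^H\max\{x_k(i),\ x_k(i-1)/\tau\}.
$$
Now (9) and the second inequality in (10) give
$$
x_{k+1}(i)\ge\gamma\,\min\big\{1,\ \max\{x_k(i),\ x_k(i-1)/\tau\}\big\}^2. \tag{11}
$$

We claim that $x_{(i-1)L+j}(i)\ge\gamma^{2^j-1}>\tau$ for $1\le j\le L$, and argue by induction on $i$. At $k=(i-1)L$ the minimum in (11) equals $1$. For $i=1$ this is because $x_0(1)=1$, and for $i>1$ it follows from the claim for $i-1$. This gives the case $j=1$. The remaining cases follow from $x_{k+1}(i)\ge\gamma x_k(i)^2$.

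Hence $\|V_k\|>\tau^n=\epsilon$ for all $k\le nL$, which proves (a).

For the last assertion of Remark 3, take $n=1$ and $V(1)\in(0,1]$. Value iteration maps $V(1)$ to $b/(1+b)\ge\alpha V(1)/4$. Against the minimizer's greedy policy, the maximizer's best response is row 2, which also has value $b/(1+b)$. So the Hoffman–Karp algorithm, run for the minimizer, produces the same sequence, and the error after $k$ iterations is at least $(\alpha/4)^k$. Exchanging the players handles the version run for the maximizer.

**Part (b).** Put $D=2^\ell$ and $y_j=2^{-j/D}$ for $0\le j<D^2$. Let $f$ be the piecewise linear interpolant of $y\mapsto y^D$ at these points. In Steps 1 and 2 we build a game on $\{0,1\}$ such that, for $0\le V(1)\le1/(1-\alpha)$,
$$
TV(1)=\min_y\{f(y)+\alpha(1-y/2)V(1)\}, \tag{12}
$$
and every greedy pair has $g_\pi(1)=f(y)$ for some minimizer $y$ in (12).

*Step 1: a small description of $f$.* We use the reflection technique of Ben-Tal and Nemirovski (2001) and Kaibel and Pashkovich (2011). For $q\in(0,1)$, let $Q_h$ be the cone generated by the vectors $(q^{-j},1,q^j)$, $0\le j<2^h$. Put
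$$
M=2^{h+1}-1,\qquad\phi(x)=q^{-M}x_3-x_1,\qquad e=(1,0,-q^M).
$$
The linear map $x\mapsto x+\phi(x)e$ sends generator $j$ to generator $M-j$, and $\phi\ge0$ on $Q_h$. Therefore
$$
Q_{h+1}=\{x+te:\ x\in Q_h,\ 0\le t\le\phi(x)\}.
$$
Indeed, the right side is a convex cone containing all generators of $Q_{h+1}$, and each of its points lies between a point of $Q_h$ and the image of that point.

Each doubling adds one variable and two inequalities. Slicing $Q_{2\ell}$ at $x_1=1$ shows that the polygon $\operatorname{conv}\{(q^j,q^{2j}):0\le j<D^2\}$ is a linear image of a polyhedron with $O(\ell)$ variables and inequalities. This polyhedron is bounded, since its variables are nonnegative and sum to $x_1=1$.

For $i=0,\dots,\ell-1$, require $(y^{(i)},y^{(i+1)})$ to lie in the polygon with parameter $q_i=2^{-2^i/D}$. The lower boundary of this polygon is increasing, sends $q_i^j$ to $q_{i+1}^j$, and is linear in between. The composition of these $\ell$ boundaries is $f$. We obtain a polytope $Z$ with $O(\ell^2)$ inequalities, and affine functions $y=y^{(0)}$ and $F=y^{(\ell)}$ on it, such that the least value of $F$ for a given $y$ is $f(y)$.

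*Step 2: the game.* Send each point of $Z$ to the vector $\nu$ consisting of $\nu_1=y/2$, the slacks of all inequalities multiplied by a small positive constant, and a last coordinate that makes the sum one. This identifies $Z$ affinely with a set $\{\nu\in\Delta:\Gamma\nu=0\}$, where $\Delta$ is a probability simplex and $\Gamma$ has $O(\ell^2)$ rows and columns. On this set, write $F=c^\top\nu$.

At state $1$, the minimizer's actions are the coordinates of $\nu$. Action 1 leads to state $0$, and the others stay at state $1$. The maximizer does not affect transitions. It chooses a reward vector from among $c$ and $c\pm\Lambda\Gamma_i$, where the $\Gamma_i$ are the rows of $\Gamma$. An optimal $\nu$ thus minimizes
$$
c^\top\nu+\alpha(1-\nu_1)V(1)+\Lambda\|\Gamma\nu\|
$$
over $\Delta$.

By the error bound of Hoffman (1952), the distance from $\nu\in\Delta$ to $Z$ is at most a constant times $\|\Gamma\nu\|$. The first two terms are Lipschitz in $\nu$, uniformly for $0\le V(1)\le1/(1-\alpha)$. So for large $\Lambda$ every minimizer lies in $Z$. This proves (12) and the claim about $g_\pi$. Since $0<f\le1$, the value $J^*(1)$ and all iterates started from $V_0(1)=1$ lie in the required range.

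*Step 3: the run.* Write $v_k=V_k(1)$. By (12), $W_k(1)\ge(\alpha/2)^{H-1}v_k$. Let $y$ be the minimizer selected at $W_k$. Either $y=1$, in which case $f(y)=1$, or $y\in[y_j,y_{j-1})$ for some $j\ge1$. In the second case, optimality and the mean value theorem give
$$
(\alpha/2)^Hv_k\le\frac\alpha2W_k(1)\le f'_+(y)\le Dy_{j-1}^{D-1}\le2Dy_j^{D-1}\le2Df(y)^{1-1/D},
$$
where $f'_+$ is the right derivative. By (9), $v_{k+1}\ge f(y)$.

Put $d=\log(2D(2/\alpha)^H)=O(\ell)$ and $t_k=\max(0,-\log v_k)$. In both cases,
$$
t_{k+1}\le\frac D{D-1}(t_k+d).
$$
Since $t_0=0$ and $(D/(D-1))^D\le4$, we get $v_k\ge2^{-4Dd}$ for all $k\le D$.

Choosing the smallest $y$ in (12) shows that $0\le J^*(1)\le2^{1-D^2}/(1-\alpha)$. For large $\ell$ this is less than $\epsilon:=2^{-4Dd-1}$. Hence $\|V_k-J^*\|>\epsilon\ge\epsilon\|V_0-J^*\|$ for all $k\le2^\ell$, while $\log\log(1/\epsilon)=O(\ell)$. ∎
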